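\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\Cover}{\textup{\textsc{Cover}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[An exact line graph bound and the hydra number of forests]{Hydras: An Exact Line Graph Bound and the Hydra Number of Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The hydra number $h(G)$ of a graph $G$ is the least number of hyperarcs $u,v\to w$, with $uv$ an edge of $G$, needed for forward chaining to reach all vertices from every edge. We consider graphs with at least three vertices, none of them isolated. Sloan, Stasi and Tur\'an proved that $h(G)\le |E(G)|+p(G)$, where $p(G)$ is defined by path covers in the line graph. We replace $p(G)$ by a parameter that is never larger, and show that the resulting bound is an equality whenever $h(G)>|E(G)|$.

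For every forest $F$ other than a star we obtain the formula $h(F)=|E(F)|+\max\{s(F),\lceil \ell(F)/2\rceil\}$. Here $s(F)$ is a path cover number of the line graph in which a path is not counted if its first edge joins vertices covered by earlier paths, and $\ell(F)$ is the number of leaves left when the leaves of $F$ are deleted, a star component counting as two. The formula can be evaluated in linear time. It gives the hydra number of complete binary trees, and shows that the path cover bound is not sharp for all trees and that the hydra number is not additive over components. We also show that adding one edge to a graph can decrease its hydra number by an amount linear in the number of vertices.
\end{abstract}

\maketitle

\section{Introduction}

We study directed hypergraphs whose hyperarcs have the form $u,v\to w$, with three distinct vertices. The pair $\{u,v\}$ is the \emph{body} of the hyperarc and $w$ is its \emph{head}. \emph{Forward chaining} from a set of vertices marks that set, and then repeatedly marks the head of any hyperarc whose body is marked. A hypergraph \emph{represents} a graph $G=(V,E)$ on the same vertex set if all its bodies are edges of $G$ and forward chaining from any edge of $G$ marks all of $V$. The \emph{hydra number} $h(G)$, introduced by Sloan, Stasi and Tur\'an~\cite{SST}, is the least number of hyperarcs in such a hypergraph.

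All graphs in this paper are finite and simple and have \emph{no isolated vertices}, and the hydra number is considered only for graphs with \emph{at least three vertices}. Every edge must then be a body, so the \emph{excess} $x(G)=h(G)-|E|$ is nonnegative. Graphs of excess $0$ are called \emph{single-headed}.

Let $p(G)$ be the least number of vertex-disjoint paths in the line graph $L(G)$ such that the edges of $G$ lying on them cover $V$. The main upper bound of~\cite[Theorem~4.2]{SST} is
\begin{equation}\label{eq:old}
h(G)\le |E|+p(G).
\end{equation}
Our purpose is to strengthen~\eqref{eq:old} to a bound that is exact for all graphs that are not single-headed, and to evaluate the new bound for forests.

\subsection{Motivation from Horn minimization}
Reading vertices as variables and hyperarcs as implications turns a hypergraph into a definite Horn formula. The \emph{hydra formula} of $G$ says that the two ends of any edge together imply every variable, and $h(G)$ is the least number of clauses in an equivalent Horn formula~\cite[Section~2]{SST}. Hydras thus isolate one part of Horn minimization: the bodies are known, and only the heads have to be chosen. The results below solve this problem when the bodies form a forest.

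\subsection{Summary of results}
Section~\ref{sect:prel} introduces ordered path covers of the line graph. In such a cover a path is \emph{free} if its first edge joins two vertices covered by earlier paths, and $s(G)$ is the least possible number of paths that are not free. Section~\ref{sect:first} describes the hyperarcs responsible for the excess.

Section~\ref{sect:upper} contains the general bound. We define a parameter $p^*(G)$ from ordered covers, and a parameter $q(G)$ from a further relaxation of path covers. Theorem~\ref{thm:main} states that
\[
s(G)\;\le\;\max\{x(G),1\}\;=\;q(G)\;\le\;p^*(G)\;\le\;p(G).
\]
There are graphs with $p^*(G)=1$ for which $p(G)$ is linear in the number of edges. The proof also shows that every graph has an optimal representation with at most two heads per body (Corollary~\ref{cor:two}).

The identity above is structural, and we do not derive from it an efficient algorithm for general graphs. For forests we do, in Section~\ref{sect:forests}. If a tree $T$ is not a star, let $T^-$ be $T$ with its leaves deleted, and let $\ell(T)$ be the number of leaves of $T^-$. Put $\ell(T)=2$ for a star, including a single edge, and extend $\ell$ to forests by summing over components. Theorem~\ref{thm:forest} states that every forest $F$ other than a star satisfies
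\[
h(F)=|E(F)|+p^*(F)=|E(F)|+\max\bigl\{s(F),\lceil \ell(F)/2\rceil\bigr\},
\]
and that this number can be computed in linear time.

The last two sections answer four questions left open in~\cite{SST}. The first is whether~\eqref{eq:old} is sharp for trees. We show that $p(T)\le 2x(T)-1$ for non-star trees, and that equality occurs for every positive value of the excess (Theorem~\ref{thm:gap}). The second concerns the complete binary tree $B_d$ of depth $d$, whose hydra number was placed between $\frac98|E(B_d)|$ and $\frac{17}{15}|E(B_d)|+1$. The lower bound was not expected to be sharp, but in fact $h(B_d)=\lceil\frac98|E(B_d)|\rceil$ for $d\ge2$ (Corollary~\ref{cor:binary}). Third, the formula for disconnected graphs proposed in~\cite[Problem~4.4]{SST} fails already for forests (Corollary~\ref{cor:additive}). Finally, the hydra number can go down when an edge is added, even by a linear amount (Theorem~\ref{thm:edge}).

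\medskip
The closest work after~\cite{SST} is that of Ku\v{c}era~\cite{Kucera}, who showed that recognizing single-headed graphs is NP-complete and gave a polynomial algorithm for a subclass of trees. We know that paper through its abstract and the accounts in~\cite{BBCKM,SST}, and we claim no priority for values of the hydra number within his subclass. B\'erczi, Boros, \v{C}epek, Ku\v{c}era and Makino~\cite{BBCKM} gave approximation algorithms for key Horn functions, the extension of hydras to larger bodies.

Several ideas used here have earlier sources. Free paths generalize the construction in~\cite[Proposition~3.6]{SST}, and the bound $x(T)\ge\lceil\ell(T)/2\rceil$ for non-star trees is~\cite[Theorem~6.2]{SST}. The correspondence between paths in the line graph of a tree and caterpillars is used in~\cite{Ray}. Merging cycles by exchanging successors is a standard device, found for example in~\cite{GG}. Lemma~\ref{lem:order} is an analogue, for forward chaining in forests, of the theorem of Eswaran and Tarjan~\cite{ET} on making a digraph strongly connected.

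\section{Ordered covers and routings}\label{sect:prel}

In this section we give two ways of organizing the edges of a graph $G=(V,E)$ and relate them. Edges are two-element sets. For $A\subseteq E$ we write $V(A)$ for the union of the edges in $A$. A directed path in $L(G)$ is treated as a sequence of edges of $G$, possibly of length one.

\subsection{Ordered covers}

\begin{definition}
An \emph{ordered cover} of $G$ is a sequence $P_1,\dots,P_m$ of directed paths in $L(G)$ that partition $E$. Let $M_j=V(P_1\cup\dots\cup P_{j-1})$. The path $P_j$ is \emph{free} if its first edge is contained in $M_j$, and \emph{paid} otherwise. It is \emph{tied} if its last edge meets $M_j$, and \emph{loose} otherwise. The \emph{width} of the cover is
\[
\max_{0\le i\le m}\Bigl(\bigl|\{j\le i: P_j\text{ is paid}\}\bigr|+\bigl|\{j>i: P_j\text{ is loose}\}\bigr|\Bigr).
\]
We denote by $s(G)$ the least number of paid paths in an ordered cover, and by $p^*(G)$ the least width of an ordered cover.
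\end{definition}

The parameter $s$ is additive over components. The following example shows the use of a free path.

\begin{example}
Let $T$ consist of two paths $a_1\dots a_5$ and $b_1\dots b_5$ and the edges $a_3v$, $b_3v$, $vw$. In the ordered cover
\[
(a_1a_2,\,a_2a_3,\,a_3v,\,a_3a_4,\,a_4a_5),\quad (b_1b_2,\,b_2b_3,\,b_3b_4,\,b_4b_5),\quad (b_3v,\,vw)
\]
the third path is free and tied, so the width is $2$. Give each edge that has a successor on its path the other end of that successor as its head. Give $a_4a_5$ the heads $b_1,b_2$, give $b_4b_5$ the heads $a_1,a_2$, and give $vw$ the head $a_3$. This represents $T$ with $|E(T)|+2$ hyperarcs.

On the other hand, $p(T)\ge3$. Two paths would have to end in the four edges $a_1a_2$, $a_4a_5$, $b_1b_2$, $b_4b_5$. One of them would pass through $a_3v$, $vw$, $b_3v$, and the other could then not cross from one side to the other.
\end{example}

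\subsection{Routings}

\begin{definition}
A \emph{routing} of $G$ is a partial map $\sigma\colon E\to E$ such that $\sigma(e)$, when defined, is adjacent to $e$ in $L(G)$. The edges at which $\sigma$ is undefined are its \emph{terminals}. The \emph{orbit} of $e$ consists of $e,\sigma(e),\sigma^2(e),\dots$, as far as these are defined. A set $A\subseteq E$ is \emph{closed} if it contains the orbits of its members and every edge of $G$ with both ends in $V(A)$. The smallest closed set containing $A$ is denoted by $\gen{A}$, or by $\gen{A}_\sigma$.
\end{definition}

The \emph{local hyperarcs} of $\sigma$ are the hyperarcs with a non-terminal body $e$ and with the vertex of $\sigma(e)\setminus e$ as head. Thus $\gen A$ is the set of edges spanned by the vertices that forward chaining marks from $V(A)$ using local hyperarcs. Intersections of closed sets are closed.

To \emph{stop} $\sigma$ at an edge is to make that edge a terminal. If $\tau$ arises from $\sigma$ by stopping at the edges of a set $X$, then every $\sigma$-closed set is $\tau$-closed, and every $\tau$-closed set disjoint from $X$ is $\sigma$-closed.

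Ordered covers are obtained from a routing as follows. We keep a set $U$ of \emph{used} edges, initially empty. To \emph{run} an unused edge $f$ is to follow its orbit until the next edge is undefined, used, or a repetition. The resulting path becomes the next path of the cover, and its edges are added to $U$. After each run, $U$ contains the orbits of all its members.

\begin{lemma}\label{lem:run}
Let $\sigma$ be a routing, let $\gen{f_1,\dots,f_k}=E$, and put $A_i=\gen{f_1,\dots,f_i}$, with $A_0=\emptyset$. There is an ordered cover whose paths follow $\sigma$, such that
\begin{enumerate}[(i)]
\item each $f_i\notin A_{i-1}$ starts a path contained in $A_i\setminus A_{i-1}$, and all other paths are free;
\item stopping $\sigma$ at the last edges of any of the paths changes no $A_i$.
\end{enumerate}
In particular, $s(G)\le k$.
\end{lemma}

\begin{proof}
In stage $i$, run $f_i$ if it is unused, and then run unused edges with both ends in $V(U)$ as long as there are any. All edges added belong to $A_i$, and at the end of the stage $U$ is closed. Hence $U=A_i$ at that point, which gives~(i). This derivation of $A_i$ from $f_1,\dots,f_i$ never adds an edge by applying $\sigma$ to the last edge of a path, which gives~(ii).
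\end{proof}

\section{Jumps and a first lower bound}\label{sect:first}

In this section we split an arbitrary representation into a routing and a remainder. A \emph{jump} is a pair $(e,Y)$, where the \emph{body} $e$ is an edge and the \emph{target} $Y$ is an edge or a one-element set of vertices. It stands for the hyperarcs with body $e$ and head in $Y\setminus e$. The body and the target are the two \emph{ends} of the jump.

\begin{lemma}\label{lem:jumps}
An optimal representation of $G$ consists of the local hyperarcs of a routing and the hyperarcs of $x(G)$ jumps. An edge that is not the body of a jump is the body of exactly one hyperarc, which is local.
\end{lemma}

\begin{proof}
Let $e$ be an edge and let $D$ be its set of heads. The set $e\cup D$ contains an edge $e'\ne e$. Otherwise forward chaining from $e$ would end with $e\cup D$, and $e$ would be the only edge of $G$.

If $e'$ meets $e$, put $\sigma(e)=e'$. If not, make $e$ a terminal and take the jump $(e,e')$. In both cases take a jump $(e,\{y\})$ for every $y\in D\setminus e'$. Then $e$ is the body of exactly $|D|-1$ jumps.
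\end{proof}

As a first application we extend~\cite[Theorem~6.2]{SST} from trees to forests. If a tree $T$ is not a star, we call the leaves of $T^-$ the \emph{tips} of $T$, and the other vertices of $T^-$ its \emph{inner} vertices. Every tip is adjacent to a leaf of $T$.

\begin{proposition}\label{prop:tips}
If a forest $F$ is not a star, then $x(F)\ge\lceil\ell(F)/2\rceil$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:jumps}. It is enough to show that every component $T$ contains at least $\ell(T)$ of the $2x(F)$ ends of jumps.

Let $v$ be a tip of $T$, let $u$ be its neighbor in $T^-$, and let $W$ be its set of leaf neighbors. We claim that the body of some jump contains $v$, or the target of some jump meets $W$. Suppose not. Then each edge at $v$ has a single, local, hyperarc, and every vertex of $W$ is the head of one of these. The heads of the pendant edges at $v$ lie in $W\cup\{u\}$. If the head of $uv$ is in $W$, forward chaining cannot leave $W\cup\{u,v\}$. If it is not, then the $|W|$ pendant edges at $v$ all have their heads in $W$, and forward chaining cannot leave $W\cup\{v\}$. As $u$ is not a leaf, both cases are impossible.

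If $\ell(T)\ge3$, no two tips are adjacent, so different tips yield different ends. If $\ell(T)=2$ and $F=T$, the claim provides a jump, and both its ends are in $T$. If $\ell(T)=2$ and $F\ne T$, then $T$ contains the body of a jump leaving $T$ and the target of a jump entering $T$.
\end{proof}

\section{Line graphs and an exact hydra number bound}\label{sect:upper}

In this section we strengthen~\eqref{eq:old} for general graphs. In a path cover, the last edge $d_i$ of each path is reached from its first edge $f_i$ by following the path. The next definition lets $d_i$ be reached by forward chaining, either from $f_i$ or from the earlier first edges together.

\begin{definition}
A \emph{schedule} of size $k$ consists of a routing, a list $d_1,\dots,d_k$ of its terminals without repetition, and edges $f_1,\dots,f_k$, such that
\begin{enumerate}[(S1)]
\item every nonempty closed set contains a terminal;
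\item $d_i\in\gen{f_i}\cup\gen{f_1,\dots,f_{i-1}}$ for every $i$;
\item $\gen{f_1,\dots,f_k}=E$.
\end{enumerate}
The least size of a schedule for $G$ is denoted by $q(G)$.
\end{definition}

If these conditions hold for a list that omits some terminals, we obtain a schedule by appending each omitted terminal as a new $d_i$, with $f_i=d_i$. We call this \emph{completing} the list.

\begin{theorem}\label{thm:main}
Let $G$ be a graph with at least three vertices and no isolated vertices. Then
\[
h(G)\le |E(G)|+q(G),\qquad s(G)\le q(G)\le p^*(G)\le p(G).
\]
If $G$ is not single-headed, then $h(G)=|E(G)|+q(G)$. If $G$ is single-headed, then $q(G)=1$.
\end{theorem}

\begin{proof}
The inequality $s(G)\le q(G)$ follows from (S3) and Lemma~\ref{lem:run}. For $p^*(G)\le p(G)$, list the $p(G)$ paths from the definition of $p$, followed by each remaining edge as a path of its own. These additional paths are free and tied, so the width is at most $p(G)$. Three inequalities remain.

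\medskip
Step 1: $q(G)\le p^*(G)$. Take an ordered cover of width $p^*(G)$. Route the edges along the paths, and route the last edge of every tied path to an adjacent edge on an earlier path. The terminals are the last edges of the loose paths, so there are at most $p^*(G)$ of them.

Now go through the paid paths in order. If the $i$th paid path is $P_j$, let $f_i$ be its first edge, and let $d_i$ be a terminal in $P_1\cup\dots\cup P_j$ not chosen before. If there is none, stop the routing at the last edge of $P_j$ and let $d_i$ be this new terminal. Just after such a step, $P_1\cup\dots\cup P_j$ contains exactly $i$ terminals, and the other terminals end the loose paths after $P_j$. So the number of terminals never exceeds the width.

Every orbit ends in a terminal, which gives (S1). By the definition of a free path, $\gen{f_1,\dots,f_{i-1}}$ contains all paths before the $i$th paid path, and $\gen{f_i}$ contains that path. This gives (S2), and (S3) follows in the same way. It remains to complete the list.

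\medskip
Step 2: $x(G)\le q(G)$. Take a schedule of size $k$. By (S1), for each $i$ we can choose $\varphi(i)$ with $d_{\varphi(i)}\in\gen{f_i}$, and we choose $\varphi(i)=i$ whenever possible. Let $I$ contain one index from each cycle of the map $\varphi$, fixed points included. Let $\pi$ be a permutation that acts on $I$ as a single cycle and fixes all other indices. Let $H$ consist of the local hyperarcs and those of the jumps $(d_i,f_{\pi(i)})$. It has at most $(|E|-k)+2k$ hyperarcs.

Apply forward chaining in $H$ from any edge, and let $A$ be the set of edges with both ends marked. Then $A$ is closed, and
\[
d_i\in A\ \Longrightarrow\ f_{\pi(i)}\in A\ \Longrightarrow\ d_{\varphi(\pi(i))}\in A .
\]
By (S1), $A$ contains a terminal. Following $\varphi$ until it first meets $I$, we find $i\in I$ with $d_i\in A$. Then $f_{\pi(i)}\in A$, and going around the $\varphi$-cycle of $\pi(i)$ gives $d_{\pi(i)}\in A$. Repeating this, we see that $f_i\in A$ for all $i\in I$.

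It follows by induction that $A$ contains every $f_i$. Indeed, if $i\notin I$ then $\varphi(i)\ne i$, so (S2) gives $d_i\in\gen{f_1,\dots,f_{i-1}}\subseteq A$, and hence $f_i=f_{\pi(i)}\in A$. By (S3) we have $A=E$. Thus $H$ represents $G$.

\medskip
Step 3: $q(G)\le N$, where $N=\max\{x(G),1\}$. Take the routing $\sigma$ and the jumps of Lemma~\ref{lem:jumps}. If there is no jump, add one of the form $(e,e)$, so that there are $N$ jumps. For each jump fix a \emph{landing edge} containing its target. If $A\ne E$ is a nonempty closed set, some hyperarc leads out of $V(A)$, and it is not local. Hence
\begin{equation}\label{eq:leave}
\text{some jump has its body in $A$ and its landing edge outside $A$.}
\end{equation}

Call the minimal nonempty $\sigma$-closed sets \emph{traps}. A closed set that meets a trap contains it, and so distinct traps are disjoint. Every terminal of $\sigma$ forms a trap by itself. For each trap $C$ choose a jump $J_C$ with body in $C$. This is possible by~\eqref{eq:leave} if $C\ne E$, and is trivial if $C=E$. In particular there are at most $N$ traps.

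Let $\sigma_0$ be $\sigma$ stopped at all edges of all traps. For any edge $f$ the set $\gen f_{\sigma_0}$ meets a trap, since otherwise it would be $\sigma$-closed and would contain one. Map each trap $C$ to a trap met by $\gen f_{\sigma_0}$, where $f$ is the landing edge of $J_C$. Let $C_1,\dots,C_r$ be a cycle of this map and put $C_0=C_r$. For $1\le i\le r$ let $J_i=J_{C_{i-1}}$, with landing edge $f_i$. Thus $\gen{f_i}_{\sigma_0}$ meets $C_i$, and $C_i\subseteq\gen{f_i}_\sigma$.

Write $A_i=\gen{f_1,\dots,f_i}_\sigma$. For $i=r+1,r+2,\dots$, as long as $A_{i-1}\ne E$, use~\eqref{eq:leave} to choose a jump $J_i$ with body in $A_{i-1}$ and landing edge $f_i\notin A_{i-1}$. This ends with $A_k=E$ for some $k$. For $i>r$ the jumps $J_1,\dots,J_i$ are distinct and have their bodies in $A_{i-1}$. They differ from the jumps $J_C$ of the traps outside $A_{i-1}$, so
\begin{equation}\label{eq:count}
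i+\bigl|\{\text{traps disjoint from }A_{i-1}\}\bigr|\le N\qquad(r<i\le k).
\end{equation}

Take the ordered cover given by Lemma~\ref{lem:run}. As its paths follow $\sigma$, each trap $C$ contains the last edge of some path. Choose one such edge $d_C$ and stop the routing there. The terminals are now exactly the edges $d_C$. Put $d_i=d_{C_i}$ for $i\le r$. For $i=r+1,\dots,k$ in turn, let $d_i$ be a terminal in $A_{i-1}$ not chosen before, if there is one. Otherwise let $d_i$ be the last edge of the path starting at $f_i$, and stop the routing there. In the second case $d_i\in A_i\setminus A_{i-1}$, so the $d_i$ are distinct. Moreover, just after such a step every terminal other than $d_1,\dots,d_i$ is the edge $d_C$ of a trap disjoint from $A_{i-1}$. By~\eqref{eq:count}, the final routing $\tau$ has at most $N$ terminals.

We check the three conditions for $\tau$. A nonempty $\tau$-closed set without a terminal would be $\sigma$-closed, and so would contain a trap $C$ and the terminal $d_C$. This proves (S1). By Lemma~\ref{lem:run}(ii) the sets $A_i$ are unchanged, and $\tau$ still follows every path to its end. This proves (S3), and (S2) for $i>r$.

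Finally let $i\le r$. Inside $A_r$ we have stopped $\sigma$ only at edges $d_C$, so $\gen{f_i}_\tau$ is $\sigma_0$-closed and therefore meets $C_i$. The intersection $\gen{f_i}_\tau\cap C_i$ is $\tau$-closed, so it contains a terminal. The only terminal in $C_i$ is $d_i$. Thus (S2) holds, and completing the list gives a schedule of size at most $N$.
\end{proof}

\begin{corollary}\label{cor:two}
Every graph with at least three vertices and no isolated vertices has an optimal representation in which each body has either one head, or two heads that form an edge.
\end{corollary}

\begin{proof}
This is clear for single-headed graphs. For the others, apply Step~2 to a smallest schedule.
\end{proof}

\begin{remark}
In~\cite[Theorem~5.1]{SST} single-headed graphs $G_k$ with $\Theta(k)$ edges and $p(G_k)=\Theta(k)$ are constructed. They consist of a cycle with pendant edges, which has a Hamiltonian line graph, and of paths $x_iy_iz_i$ in which $x_i$ and $y_i$ are pendant vertices and $z_i$ is new. Take a Hamiltonian path of that line graph first. The paths $(x_iy_i,\,y_iz_i)$ are then free and tied, so $p^*(G_k)=1$.
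\end{remark}

\section{The hydra number of forests}\label{sect:forests}

In this section we show that for forests the larger of our two lower bounds is always attained.

\begin{theorem}\label{thm:forest}
Let $F$ be a forest with no isolated vertices that is not a star. Then
\[
h(F)=|E(F)|+p^*(F)=|E(F)|+\max\bigl\{s(F),\lceil\ell(F)/2\rceil\bigr\},
\]
and this number can be computed in linear time.
\end{theorem}

We first describe $s$ by conditions at the individual vertices. This description yields routings in which every tip accounts for either one starting edge or one terminal. We then put the paths of such a routing in a suitable order. The proof is completed in Section~\ref{subsect:alg}.

\subsection{A local description}

Let $e_1,\dots,e_r$ be a path in the line graph of a tree $T$. For $j<r$ let $v_j$ be the common vertex of $e_j$ and $e_{j+1}$. Put $v_r=v_{r-1}$ if $r\ge2$, and let $v_1$ be an end of $e_1$ of largest degree if $r=1$. If $v_{j-1}\ne v_j$ then $e_j=v_{j-1}v_j$. Hence $v_1,\dots,v_r$, with immediate repetitions removed, is a path in $T$, possibly a single vertex. We call it the \emph{spine}. Each $e_j$ meets the spine, and the spine lies in $T^-$ unless $T$ is a star.

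Conversely, a path of $T$ together with some edges incident to it forms a path in $L(T)$. If $T$ is not a star, then $T^-$ is a union of $\ell(T)-1$ edge-disjoint paths, and each pendant edge can be attached to one of them. So for every tree, stars included,
\begin{equation}\label{eq:ell}
s(T)\le p(T)\le\ell(T)-1 .
\end{equation}

\begin{definition}
A \emph{plan} for a tree $T$ places a nonnegative number of \emph{seeds} on each vertex, directs each edge, and gives each resulting arc one of the types \emph{pass}, \emph{mark} and \emph{gift}. The \emph{supply} of a vertex $v$ is its number of seeds plus the number of pass and gift arcs entering it. Its \emph{balance} is its supply minus the number of pass arcs leaving it. We require at every vertex $v$ that
\begin{enumerate}[(P1)]
\item $v$ has a seed or is entered by a pass or mark arc;
\item the balance of $v$ is nonnegative;
\item the supply of $v$ is positive if a mark arc leaves $v$.
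\end{enumerate}
\end{definition}

We use the following facts repeatedly. A vertex with a seed or an entering pass arc satisfies (P1) and (P3). Changing one edge changes the balance of each of its ends by at most $2$. Turning an edge into a pass arc entering $v$ does not decrease the balance of $v$, and increases it by $2$ if the edge was a pass arc leaving $v$.

\begin{lemma}\label{lem:plan}
Every tree $T$ has a plan with $s(T)$ seeds.
\end{lemma}

\begin{proof}
Take an ordered cover with $s(T)$ paid paths, and consider one of its paths, with the notation above. For $j\ge2$ make $e_j$ a pass arc from $v_{j-1}$ to $v_j$ if these vertices differ, and a mark arc leaving $v_j$ otherwise. If the path is free, make $e_1$ a gift arc entering $v_1$. If it is paid, put a seed on $v_1$ and make $e_1$ a mark arc leaving $v_1$.

Each path contributes a nonnegative amount to every balance, and a positive amount to the supply of every vertex on its spine. This gives (P2) and (P3). For (P1), consider the first edge in the whole cover that contains $v$. It is not the first edge of a free path. If it is the first edge of a paid path, then $v$ gets a seed or is entered by a mark arc. If it is $e_j$ with $j\ge2$, then $v\ne v_{j-1}$, so $e_j$ is a pass or mark arc entering $v$.
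\end{proof}

\begin{definition}
A plan for a non-star tree $T$ is \emph{normal} if
\begin{enumerate}[(N1)]
\item every pendant edge is a mark arc entering its leaf, and only tips have seeds;
\item every tip is either a \emph{source}, with one seed and a pass arc leaving it, or a \emph{sink}, with no seed and a pass arc entering it;
\item every inner vertex has an \emph{exit}, that is, a pass or gift arc leaving it or a mark arc entering it.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:normal}
Let $T$ be a non-star tree and let $k_0$ be the least number of seeds in a plan for $T$. For every $k$ with $k_0\le k\le\ell(T)-1$ there is a normal plan with exactly $k$ sources.
\end{lemma}

\begin{proof}
Start from a plan with $k_0$ seeds. The first four steps make it normal without changing the number of seeds.

\medskip
Step 1: pendant edges. Let $w$ be a leaf with neighbor $v$. Move all seeds of $w$ to $v$, and make $vw$ a mark arc entering $w$. If a seed was moved, it makes up for anything $v$ received from this edge. If not, the edge was a pass or mark arc entering $w$ by (P1), so $v$ has positive supply. In both cases we still have a plan.

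\medskip
Step 2: seeds on inner vertices. Suppose that an inner vertex $v_0$ has a seed. Walk in $T^-$ from $v_0$ to a tip without turning back, leaving each vertex along a pass arc directed away from it whenever this is possible. Let $v_0,\dots,v_r$ be the resulting path. Turn all its edges into pass arcs directed towards $v_0$, and move one seed from $v_0$ to $v_r$.

All vertices of the path satisfy (P1) and (P3). The tip $v_r$ has a seed and one leaving pass arc, so it satisfies (P2). Let $j<r$. If $v_jv_{j+1}$ was a pass arc leaving $v_j$, its reversal adds $2$ to the balance of $v_j$, while the other change at $v_j$ subtracts at most $2$. If it was not, then at most one pass arc now leaves $v_j$, and one enters it. So (P2) holds. Repeating this step gives (N1).

\medskip
Step 3: tips. A tip without a seed must satisfy both (P1) and (P3) by means of its only edge in $T^-$, so it is a sink. For each tip with a seed, make that edge a pass arc leaving the tip; we still have a plan. By the minimality of $k_0$, no tip has two seeds, and no tip with a seed is entered by a pass arc. This gives (N2).

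\medskip
Step 4: exits. Let $v$ be an inner vertex without an exit. No pass arc leaves $v$, and by (P1) some pass arc $e$ enters it. We may therefore turn any edge $vw\ne e$ of $T^-$ into a pass arc from $v$ to $w$, and still have a plan. Call this a \emph{push} along $vw$. It gives $v$ an exit and affects only $v$ and $w$.

The vertex $w$ was not a sink, since $v$ had no exit. It was not a source, since its seed would now be removable. So $w$ is inner. If it now has no exit, push from $w$ along an edge of $T^-$ other than $vw$, and so on. The pushes follow a path, so they come to an end, and then all vertices of this path have exits. Repeating the step gives (N3).

\medskip
Step 5: adding a source. A normal plan with fewer than $\ell(T)-1$ sources has two sinks. Let $v_0,\dots,v_r$ be the path between them; by (N2) we have $r\ge2$. Put a seed on $v_0$ and reverse the pass arc entering it. Then, for $j=1,2,\dots$, push along $v_jv_{j+1}$ as long as $v_j$ has no exit. This stops at $v_{r-1}$ at the latest, because $v_{r-1}v_r$ is an exit of $v_{r-1}$. The result is a normal plan with one more source.
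\end{proof}

Call a routing \emph{acyclic} if every orbit ends in a terminal.

\begin{lemma}\label{lem:route}
If a non-star tree $T$ has a normal plan with $k$ sources, then it has an acyclic routing with $\ell(T)-k$ terminals and a set $S$ of $k$ edges with $\gen S=E(T)$.
\end{lemma}

\begin{proof}
Say that a pass or gift arc is \emph{based} at the vertex it enters, and a mark arc at the vertex it leaves. Every edge is based at a vertex of $T^-$, and the exits of $v$ are the edges at $v$ based at their other end. We define $\sigma$ on the edges based at $v$. Let $g_1,\dots,g_n$ be the pass and gift arcs entering $v$, let $m_1,\dots,m_a$ be the mark arcs leaving $v$, and let $e_1,\dots,e_c$ be the pass arcs leaving $v$.

If $v$ is a source, route along $m_1,\dots,m_a,e_1$ and put $m_1$ in $S$. If $v$ is a sink, route along $g_1,m_1,\dots,m_a$ and make $m_a$ a terminal. In both cases $a\ge1$. If $v$ is inner, then $c\le n$, and we let $e_{c+1},\dots,e_n$ all be equal to some exit of $v$. Route along $g_1,m_1,\dots,m_a,e_1$, and put $\sigma(g_j)=e_j$ for $2\le j\le n$. If $n=0$, then $a=c=0$ and there is nothing to define.

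Along an orbit, the base stays at a vertex for finitely many steps. Then the orbit ends, or the base moves across an edge to the end at which that edge is based. Each edge can be crossed in one direction only, and $T$ has no cycle, so the base never returns to a vertex. Hence $\sigma$ is acyclic.

Order the vertices so that all arcs point forward. We show by induction that each vertex $v$ lies in $V(\gen S)$ and that all pass and mark arcs leaving $v$ lie in $\gen S$. This is clear for a source. For any other vertex, the entering pass and mark arcs lie in $\gen S$ by induction, so $v\in V(\gen S)$ by (P1). The entering gift arcs then have both ends in $V(\gen S)$, so they too lie in $\gen S$. Finally, each leaving pass or mark arc is on the orbit of an entering pass or gift arc. Thus $\gen S$ covers every vertex, and so equals $E(T)$.
\end{proof}

\begin{corollary}\label{cor:plans}
For every tree $T$, the least number of seeds in a plan is $s(T)$. For every $k$ with $s(T)\le k\le\ell(T)-1$ there are an acyclic routing with $\ell(T)-k$ terminals and a set $S$ of $k$ edges with $\gen S=E(T)$.
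\end{corollary}

\begin{proof}
For a star both minima are $1$, and we route along a Hamiltonian path of the line graph. Otherwise $k_0\le s(T)\le\ell(T)-1$ by Lemma~\ref{lem:plan} and~\eqref{eq:ell}. Lemmas~\ref{lem:normal} and~\ref{lem:route} give the routings for $k_0\le k\le\ell(T)-1$. The case $k=k_0$ and Lemma~\ref{lem:run} give $s(T)\le k_0$.
\end{proof}

\subsection{Ordering the paths}

A free path may become available only after many paid paths, and this can make the width large. The next lemma shows that in a forest the difficulty can be avoided.

\begin{lemma}\label{lem:order}
Let $\sigma$ be an acyclic routing of a forest $F$ with $t$ terminals. If $\gen S=E(F)$ and $t\le|S|$, then $p^*(F)\le|S|$.
\end{lemma}

\begin{proof}
We build an ordered cover by running edges, in such a way that every path starts in $S$ or is free. Since $\sigma$ is acyclic, a path that does not end in a terminal is tied. Hence the width is at most the largest value taken during the construction by
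\[
\Phi=|\{\text{paths so far that start in }S\}|+|\{\text{unused terminals}\}| .
\]
Initially $\Phi=t$. Call a path a \emph{loss} if it starts in $S$ and does not end in a terminal, and a \emph{gain} if it starts outside $S$ and ends in a terminal. A loss increases $\Phi$ by one, a gain decreases it by one, and other paths leave it unchanged.

As $\gen S=E(F)$, we can order the edges so that $S$ comes first and every later edge is the image under $\sigma$ of an earlier edge or has both ends on earlier edges. Let $\rho(e)$ be the earliest edge whose orbit contains $e$; it is not later than $e$. If $f=\rho(e)$ is not in $S$, it is not the image of an earlier edge. We then fix earlier edges $f'$ and $f''$, one at each end of $f$.

Define $R(e)$ recursively. It is the orbit of $f=\rho(e)$ if $f\in S$, and the union of this orbit with $R(f')$ and $R(f'')$ otherwise. By induction, $R(e)$ is the edge set of a subtree, contains $e$, and is a union of orbits of edges not later than $\rho(e)$. It follows that in the second case neither $R(f')$ nor $R(f'')$ contains $e$ or $f$. As $F$ is a forest, \emph{$R(f')$ and $R(f'')$ lie on opposite sides of $f$}.

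The procedure $\Cover(e)$ does nothing if $e$ is used. Otherwise, with $f=\rho(e)$, it first calls $\Cover(f')$ and $\Cover(f'')$ if $f\notin S$, and then in either case runs $f$. By the components of a set of edges we mean those of the subgraph it forms.

\begin{claim}
Let $U_0$ be the set of edges used before a call of $\Cover(e)$.
\begin{enumerate}[(a)]
\item The call adds only edges of $R(e)$, and each of its paths starts in $S$ or is free. If $e\notin U_0$, its last path starts at $\rho(e)$ and contains $e$.
\item After the call, the component of $U$ containing $e$ contains all added edges. It also contains all of $R(e)$ or an edge of $R(e)\cap U_0$.
\item The number of losses in the call is at most the number of components of $U_0$ having an edge in $R(e)$.
\end{enumerate}
\end{claim}

We prove the claim by induction on the position of $e$. It is trivial if $e\in U_0$, so let $e\notin U_0$ and $f=\rho(e)$. While $e$ is unused, so are all edges from $f$ to $e$ on the orbit of $f$. Running $f$ then gives a path containing $e$ and leaves the whole orbit of $f$ used. If $f\in S$, this path is a loss only if the orbit meets $U_0$, and the claim follows.

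Let $f\notin S$. The two inner calls leave $e$ unused and $f',f''$ used. So the path from $f$ is free and is not a loss, and (a) holds. The edge $f$ joins the components containing $f'$ and $f''$. Since the first inner call changes nothing on the side of $f''$, (b) follows from (b) for the inner calls. Finally $f\notin U_0$, so no component of $U_0$ has edges on both sides of $f$. Adding the bounds for the inner calls gives (c). This proves the claim.

Root each component of $F$. The \emph{top} of a subtree is its vertex nearest to the root, and its \emph{depth} is the distance of the top from the root. If two subtrees meet, then the one of smaller or equal depth contains the top of the other. We construct the cover in three steps.

\medskip
Step 1: Call $\Cover(d)$ for the terminals $d$ with $\rho(d)\notin S$, in order of nondecreasing depth of $R(d)$. By (b) and induction, before the call for $d$ every component of $U$ has depth at most that of $R(d)$. A component meeting $R(d)$ therefore contains the top of $R(d)$, so there is at most one. By (c) the call makes at most one loss, and the first call makes none. By (a), every call that does anything ends with a gain. Hence $\Phi\le t-1$ after each call, and $\Phi\le t$ throughout this step.

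\medskip
Step 2: For each terminal $d$ that is still unused, run $\rho(d)$. This path starts in $S$ and ends in $d$, so $\Phi$ does not change.

\medskip
Step 3: As long as there are unused edges, run the earliest one. It is not the image of an earlier edge, as $U$ contains the orbits of its members. So it is in $S$ or starts a free path. No terminal is unused during this step, so $\Phi\le|S|$.
\end{proof}

\subsection{Computing the hydra number}\label{subsect:alg}

\begin{lemma}\label{lem:alg}
For a tree $T$, the number $s(T)$ can be computed in linear time.
\end{lemma}

\begin{proof}
By Corollary~\ref{cor:plans} we have to minimize the number of seeds in a plan. Root $T$. A \emph{label} of an edge is one of the six choices of direction and type. Given a vertex $v$ and a label $\lambda$ of the edge to its parent, let $c_v(\lambda)$ be the least number of seeds on $v$ and its descendants with which (P1)--(P3) can be satisfied at all these vertices. At the root there is no $\lambda$, and the single value is $s(T)$. We compute these values from the leaves upwards, showing along the way that the six values at a vertex differ by at most one.

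Call a label of the edge from $v$ to a child $u$ \emph{cheap} if it minimizes $c_u$. Fix $\lambda$, and consider the choices with no seed on $v$ and cheap labels on all edges to children. Let $\beta$ be the largest balance of $v$ among them. Let $\varepsilon=0$ if one of them satisfies (P1)--(P3) at $v$, and $\varepsilon=1$ otherwise. We claim that
\begin{equation}\label{eq:dp}
c_v(\lambda)=\sum_{u\text{ a child of }v}\min c_u+\max\bigl\{\varepsilon,\lceil-\beta/2\rceil\bigr\}.
\end{equation}
Each seed on $v$, and each label that is not cheap, costs at least one extra seed and raises the balance by at most $2$. This gives the lower bound.

The upper bound is clear if $\varepsilon=0$. If $\varepsilon=1$, take a choice with balance $\beta$, and let $j$ be the number of its pass arcs from $v$ to children. Then $\beta\ge-j-1$. If $j=0$, one seed on $v$ suffices. If $j\ge1$, reverse $\max\{1,\lceil-\beta/2\rceil\}\le j$ of these arcs. Then $v$ satisfies all three conditions, and by induction each reversal costs at most one seed. This proves~\eqref{eq:dp}. Changing $\lambda$ changes $\beta$ by at most $2$, and hence changes~\eqref{eq:dp} by at most one.

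To find $\beta$ and $\varepsilon$, scan the children once. Record whether a pass or mark arc enters $v$, whether the supply is positive, and whether a mark arc leaves $v$. For each of the eight combinations keep the largest balance attainable so far. This takes constant time per child.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forest}]
Let $k=\max\{s(F),\lceil\ell(F)/2\rceil\}$. Proposition~\ref{prop:tips} gives $x(F)\ge\lceil\ell(F)/2\rceil\ge1$, and then Theorem~\ref{thm:main} gives $k\le x(F)\le p^*(F)$.

Let $T_1,\dots,T_c$ be the components of $F$. By~\eqref{eq:ell} and $\ell(F)\ge2c$, we have $s(F)\le k\le\ell(F)-c$. So we can write $k=k_1+\dots+k_c$ with $s(T_i)\le k_i\le\ell(T_i)-1$. Corollary~\ref{cor:plans} now gives an acyclic routing of $F$ with $\ell(F)-k\le k$ terminals, and a set $S$ of $k$ edges with $\gen S=E(F)$. By Lemma~\ref{lem:order}, $p^*(F)\le k$. The running time follows from Lemma~\ref{lem:alg}.
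\end{proof}

\section{Special classes of trees and forests}\label{sect:special}

\subsection{Trees with large $p(T)$}

We first determine how far the bound~\eqref{eq:old} can be from the truth for a tree of given excess.

\begin{theorem}\label{thm:gap}
Every non-star tree $T$ satisfies $p(T)\le2x(T)-1$. For every $k\ge1$ there is a tree with $x(T)=k$ and $p(T)=2k-1$.
\end{theorem}

\begin{proof}
The inequality follows from~\eqref{eq:ell} and Proposition~\ref{prop:tips}. For $k=1$ take a path with three edges. For $k\ge2$ let $C$ be a path $c_1\dots c_{2k-2}$ with leaves attached so that every $c_i$ has degree three. It has $2k$ leaves and $4k-2$ vertices. Obtain $T$ by subdividing every edge of $C$ once and then attaching a new leaf to every vertex. Thus $T^-$ is the subdivision of $C$, and $\ell(T)=2k$.

Deleting from $T^-$ the vertices that subdivide $c_1c_2,c_3c_4,\dots,c_{2k-3}c_{2k-2}$ leaves $k$ paths. Make each of them a directed path of pass arcs starting at a seed. Let each deleted vertex be entered by one mark arc and one gift arc, and make the pendant edges of $T$ mark arcs entering the leaves. This is a plan with $k$ seeds, so $x(T)=k$ by Corollary~\ref{cor:plans} and Theorem~\ref{thm:forest}.

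Now take $p(T)$ disjoint paths in $L(T)$ that cover $V(T)$. They contain all pendant edges, so their spines are edge-disjoint paths in $T^-$ covering all its vertices. We count the ends of these spines, a one-vertex spine having two ends. A vertex of $C$ has odd degree in $T^-$, so it is an end of a spine or is incident with an edge of $T^-$ on no spine. Each edge of $T^-$ joins a vertex of $C$ to a subdividing vertex. A subdividing vertex lies on a spine and has degree two in $T^-$, so if $j$ of its two edges are on no spine, it carries at least $j$ ends. Hence $2p(T)\ge|V(C)|=4k-2$.
\end{proof}

\subsection{Complete trees}

The next result gives a large class of trees for which the second term of the maximum in Theorem~\ref{thm:forest} is the answer.

\begin{theorem}\label{thm:bushy}
If $T$ is a non-star tree and $T^-$ has at most one vertex of degree two, then $h(T)=|E(T)|+\lceil\ell(T)/2\rceil$.
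\end{theorem}

\begin{proof}
We have to show that $s(T)\le\lceil\ell(T)/2\rceil$. If $T^-$ is a single edge, this is~\eqref{eq:ell}. Otherwise root $T^-$ at an inner vertex, choosing the vertex of degree two if there is one. Every inner vertex then has at least two children in $T^-$.

Call an edge of $T^-$ \emph{odd} if the number of tips below it is odd. In the forest of odd edges, the vertices of odd degree are the tips and, when $\ell(T)$ is odd, the root. This forest is therefore a union of $\lceil\ell(T)/2\rceil$ edge-disjoint paths. Make each of them a directed path of pass arcs starting at a seed. A vertex of $T^-$ on none of these paths is inner; let it be entered by a mark arc from one child and by a gift arc from another. Make the remaining edges of $T^-$ gift arcs in either direction, and the pendant edges mark arcs entering the leaves. Every vertex satisfies (P1) and (P2), and every vertex of $T^-$ has positive supply. So this is a plan, and Corollary~\ref{cor:plans} applies.
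\end{proof}

\begin{corollary}\label{cor:binary}
For $b,d\ge2$, the complete $b$-ary tree of depth $d$ has excess $\lceil b^{d-1}/2\rceil$. In particular,
\[
h(B_d)=9\cdot2^{d-2}-2=\left\lceil\tfrac98|E(B_d)|\right\rceil .
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:bushy} applies with $\ell=b^{d-1}$, and $|E(B_d)|=2^{d+1}-2$.
\end{proof}

\subsection{Disconnected graphs}

Problem~4.4 of~\cite{SST} asks whether the hydra number of a disconnected graph is the sum of the hydra numbers of its components plus the number of single-headed components. The answer is negative.

\begin{corollary}\label{cor:additive}
There is a tree on $12$ vertices with excess $3$ such that, for every $m\ge1$, the union of $m$ disjoint copies of it has excess $\lceil5m/2\rceil$.
\end{corollary}

\begin{proof}
Let $T$ consist of the paths $a_1\dots a_5$, $b_1\dots b_5$ and $a_3b_3c_1c_2$. In this order they give an ordered cover whose third path is free. Thus $s(T)\le2$, while $\ell(T)=5$. Now apply Theorem~\ref{thm:forest}.
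\end{proof}

\section{A related monotonicity problem}\label{sect:edge}

Adding an edge increases the hydra number by at most one~\cite[Proposition~3.5]{SST}, and the discussion following that proposition asks whether it can decrease it. Routings and jumps give a short answer.

\begin{theorem}\label{thm:edge}
For every $k\ge2$ there is a connected graph $G$ on $9k+2$ vertices, with nonadjacent vertices $u$ and $v$, such that $G+uv$ is single-headed and $x(G)\ge k/2$. In particular, $h(G+uv)\le h(G)-k/2+1$.
\end{theorem}

\begin{proof}
Take a path $vw_1\dots w_k$ and a vertex $u$ adjacent to $w_1,\dots,w_k$. Add $k$ disjoint $8$-cycles $Z_1,\dots,Z_k$. Suppressing the index, write each cycle as $y\,a_1a_2a_3\,z\,b_3b_2b_1$, and attach it by the edges $uy$ and $vz$. This is $G$.

In $G+uv$, route along $uv,\,vw_1,\,w_1w_2,\dots,w_{k-1}w_k,\,w_ku$. Route $uw_i$ to the edge $uy$ attaching $Z_i$, and for each cycle route cyclically along
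\[
uy,\ ya_1,\ a_1a_2,\ a_2a_3,\ a_3z,\ zv,\ zb_3,\ b_3b_2,\ b_2b_1,\ b_1y .
\]
Every orbit enters one of these cyclic sequences, and so covers $u$ and $v$. A nonempty closed set therefore contains $uv$, then all edges $uw_i$, and then all edges. Hence the local hyperarcs represent $G+uv$.

Now apply Lemma~\ref{lem:jumps} to $G$. An end of a jump meets at most one of the cycles, so it is enough to show that each cycle $Z$ meets some end. Suppose that $Z$ does not. Then every edge meeting $Z$ has a single, local, hyperarc, and every hyperarc with head in $Z$ is local.

Consider forward chaining from $vw_1$. The vertex $a_2$ is first marked from $ya_1$ or from $za_3$, and by the symmetry between $(u,y)$ and $(v,z)$ in what follows we may assume $ya_1$. Then $a_1$ is marked before $a_2$, so $a_1$ is the head of $uy$ or of $yb_1$. If $b_2$ were first marked from $yb_1$, then likewise $b_1$ would be the head of $uy$ or of $ya_1$. As $ya_1$ and $yb_1$ would have the heads $a_2$ and $b_2$, the edge $uy$ would have two heads. So $b_2$ is first marked from $zb_3$, and $b_3$ is the head of $vz$ or of $za_3$.

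Let $X$ consist of the vertices of $Z$ and the heads of its eight edges, so that $X\subseteq V(Z)\cup\{u,v\}$. If $u\in X$, then $u$ is the head of $yb_1$, and so the head of $uy$ is $a_1$. Similarly, if $v\in X$, then the head of $vz$ is $b_3$. Since $uv$ is not an edge of $G$, forward chaining cannot leave $X$. This is a contradiction.
\end{proof}

\end{document}
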